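\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{exa}{Example}
\newtheorem*{prob}{Problem (DTBSLQ)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Discrete Time Backward Stochastic Linear Quadratic Control:\\
A Corrected Value Formula with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the finite-horizon, discrete-time backward stochastic linear quadratic (BSLQ) problem with cross terms and random nonhomogeneous terms. The coefficient matrices are deterministic, the noise is scalar, and the weights satisfy the standard positivity conditions. The main theorem of Hu, Meng and Tang (2026) expresses the value function of this problem through a Riccati equation. We show that their formula is false as printed, and we prove a corrected theorem under the same assumptions. One telescoping sum writes the cost of every control as a constant plus squares. This gives the optimal control, its uniqueness and the value function together. The proof is self-contained and uses no variational argument, auxiliary matrix transformation or passage to a limit. The maximum principle follows as a corollary.
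\end{abstract}

\section{Introduction}

In backward stochastic linear quadratic (BSLQ) control, the terminal state is a prescribed random variable, and the initial state depends on the control. Such a problem is considered solved when the optimal control and the optimal cost have been expressed through a Riccati equation and uncoupled linear equations.

In continuous time, \citet{LZ} solved the homogeneous problem with nonnegative weights by a forward formulation, a limiting procedure and completion of squares. \citet{SWuX} allowed cross terms and indefinite weights, and \citet{SWeX} added nonhomogeneous terms.

In discrete time, the closest work is \citet{HMT}, whose problem and assumptions we adopt. They credit the homogeneous case under partial information to Zhang, Liu, Xu and Zhang (2025), a work that we know only through their account. Their argument has five stages: an operator representation of the cost, a maximum principle, a transformation by an auxiliary matrix sequence $H$, the decoupling of a Hamiltonian system, and a separate computation of the optimal cost. It ends with their main result, the value formula of their Theorem~4.

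That formula cannot be proved as printed, because it is false. It counts the initial cost twice, and its Riccati equation lacks the term due to the noise. Section~\ref{sec:ex} shows each defect in a scalar example. The theorem proved here is therefore a corrected one. It imposes no additional hypothesis, and it determines the same objects.

Our proof compares with the earlier ones as follows.
\begin{enumerate}
\item The five stages of \citet{HMT} are replaced by a shift of the control and one telescoping sum. The sequence $H$ is not needed to obtain a symmetric Riccati equation.
\item Like \citet{LZ}, we complete squares. We do so on the backward problem itself, with no forward formulation and no limit, and the Riccati solution may be singular.
\item \citet{SWeX} first characterize optimality by a forward-backward system and then verify that system. Here optimality and the value come from the same identity, and the characterization is a consequence. Their continuous-time and indefinite setting is not treated here.
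\end{enumerate}

The contributions, all under Assumptions~\ref{ass:1} and~\ref{ass:2} below, are these.
\begin{enumerate}
\item We give the correct Riccati equation, optimal control and value function, with a short direct proof (Theorems~\ref{thm:ric} and~\ref{thm:main}).
\item We recover Theorems~2 and~3 of \citet{HMT}, which are true as printed (Corollary~\ref{cor:mp} and Remark~\ref{rmk:ric}).
\item We give counterexamples to the printed value formula, and show that the optimal value reported in their numerical example is too large.
\end{enumerate}
The tools are classical. The relation $y=\varphi-\Sigma x$ between the optimal state and the adjoint process comes from the works above, and the shift that removes the cross term is standard in LQ theory. The proof is also close in spirit to the deterministic derivation of the Kalman filter by \citet{W}; see Remark~\ref{rmk:idea}.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:sol} solves it. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:con} concludes.

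We use the following notation. The symmetric $n\times n$ matrices form $\mathbb{S}^n$, and the positive semidefinite ones form $\mathbb{S}^n_+$. For a symmetric matrix $M$ we write $|w|_M^2=\ip{Mw}{w}$. Let $\T=\{0,\dots,N-1\}$. On a complete probability space, let $\{\omega_k\}_{k\in\T}$ be real random variables. Let $\F_k$ be the completion of $\sigma\{\omega_0,\dots,\omega_k\}$, with $\F_{-1}$ trivial, and put $\E_k=\E[\,\cdot\mid\F_k]$. The noise satisfies
\begin{equation}\label{eq:noise}
\E_{k-1}[\omega_k]=0,\qquad \E_{k-1}[\omega_k^2]=1,\qquad k\in\T.
\end{equation}
We write $f\in L^2_{\mathbb F}$ if each $f_k$ is square integrable and $\F_{k-1}$-measurable. For such a process $f=\{f_k\}_{k=0}^N$, we abbreviate
\[
\bar f_k=\E_{k-1}[f_{k+1}],\qquad \tilde f_k=\E_{k-1}[f_{k+1}\omega_k],\qquad k\in\T.
\]

\section{Problem Statement}\label{sec:prob}

Fix a square integrable, $\F_{N-1}$-measurable terminal state $\xi$ with values in $\R^n$. Let $\U$ be the space of $\R^m$-valued controls $u=\{u_k\}_{k\in\T}\in L^2_{\mathbb F}$. The state solves the backward stochastic difference equation
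\begin{equation}\label{eq:state}
y_k=A_k\bar y_k+B_ku_k+C_k\tilde y_k+q_k,\quad k\in\T,\qquad y_N=\xi.
\end{equation}
The cost functional is
\begin{equation}\label{eq:cost}
\J(N,\xi;u)=\frac12\,\E\Big\{|y_0|_{G_0}^2+\sum_{k=0}^{N-1}\ell_k\Big\},
\end{equation}
where
\[
\ell_k=|\bar y_k|_{Q_k}^2+2\ip{S_k\bar y_k}{u_k}+|u_k|_{R_k}^2+2\ip{\eta_k}{\bar y_k}+2\ip{\rho_k}{u_k}.
\]

\begin{prob}
Compute $V(N,\xi)=\inf_{u\in\U}\J(N,\xi;u)$, and find the controls that attain it.
\end{prob}

The following conditions are Assumptions~1--3 of \citet{HMT}.

\begin{ass}\label{ass:1}
The matrices $A_k,C_k\in\R^{n\times n}$, $B_k\in\R^{n\times m}$, $S_k\in\R^{m\times n}$, $G_0,Q_k\in\mathbb S^n$ and $R_k\in\mathbb S^m$ are deterministic. The processes $q,\eta,\rho$ belong to $L^2_{\mathbb F}$ and take values in $\R^n,\R^n,\R^m$, respectively.
\end{ass}

\begin{ass}\label{ass:2}
We have $G_0\ge0$, and $R_k>0$ and $Q_k-S_k^\top R_k^{-1}S_k\ge0$ for every $k\in\T$.
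\end{ass}

For $f\in L^2_{\mathbb F}$, the conditional Cauchy--Schwarz inequality and \eqref{eq:noise} give
\begin{equation}\label{eq:L2}
\E|\bar f_k|^2\le\E|f_{k+1}|^2,\qquad \E|\tilde f_k|^2\le\E|f_{k+1}|^2,\qquad \E|f_k\omega_k|^2=\E|f_k|^2.
\end{equation}
Hence the explicit recursion \eqref{eq:state} defines a unique $y\in L^2_{\mathbb F}$, and the cost is finite.

\section{Riccati Equation and Representation of the Cost Functional}\label{sec:sol}

Assumptions~\ref{ass:1} and~\ref{ass:2} are in force throughout this section.

\subsection{An Equivalent Problem without Cross Terms}

Put
\begin{equation}\label{eq:shift}
v_k=u_k+R_k^{-1}(S_k\bar y_k+\rho_k)
\end{equation}
and
\[
\begin{aligned}
\hat A_k&=A_k-B_kR_k^{-1}S_k, &\qquad \hat q_k&=q_k-B_kR_k^{-1}\rho_k,\\
\hat Q_k&=Q_k-S_k^\top R_k^{-1}S_k, & \hat\eta_k&=\eta_k-S_k^\top R_k^{-1}\rho_k.
\end{aligned}
\]
Then $\hat Q_k\ge0$, and the state equation and the running cost become
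\begin{align}
y_k&=\hat A_k\bar y_k+B_kv_k+C_k\tilde y_k+\hat q_k,\qquad y_N=\xi,\label{eq:state2}\\
\ell_k&=|\bar y_k|_{\hat Q_k}^2+2\ip{\hat\eta_k}{\bar y_k}+|v_k|_{R_k}^2-|\rho_k|_{R_k^{-1}}^2.\label{eq:cost2}
\end{align}
The map $u\mapsto v$ is a bijection of $\U$: given $v$, we recover $y$ from \eqref{eq:state2} and then $u$ from \eqref{eq:shift}.

\subsection{Riccati Equation}

Consider the recursion
\begin{equation}\label{eq:ric}
\begin{cases}
\Sigma_k=\hat A_kP_k\hat A_k^\top+B_kR_k^{-1}B_k^\top+C_k\Sigma_{k+1}C_k^\top,\quad k\in\T,\\
\Sigma_N=0,
\end{cases}
\end{equation}
where
\[
\Theta_k=I+\hat Q_k\Sigma_{k+1},\qquad P_k=\Sigma_{k+1}\Theta_k^{-1}.
\]

\begin{lem}\label{lem:mat}
Let $M,\Sigma\in\mathbb S^n_+$. Then $\Theta=I+M\Sigma$ is invertible, $P=\Sigma\Theta^{-1}\in\mathbb S^n_+$, and
\begin{equation}\label{eq:mat}
|\Theta w|_P^2=|w|_\Sigma^2+|\Sigma w|_M^2,\qquad w\in\R^n.
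\end{equation}
\end{lem}

\begin{proof}
We have $\Theta^\top\Sigma=\Sigma+\Sigma M\Sigma$. If $\Theta w=0$, then $0=w^\top\Theta^\top\Sigma w\ge|w|_\Sigma^2$. Thus $\Sigma w=0$ and $w=\Theta w-M\Sigma w=0$. The other two claims follow from $\Theta^\top P\Theta=\Sigma+\Sigma M\Sigma$.
\end{proof}

\begin{thm}\label{thm:ric}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, equation \eqref{eq:ric} has a unique solution. All $\Sigma_k$ and $P_k$ lie in $\mathbb S^n_+$, and the matrices $\Theta_k$ and $I+G_0\Sigma_0$ are invertible.
\end{thm}

\begin{proof}
If $\Sigma_{k+1}\in\mathbb S^n_+$, then Lemma~\ref{lem:mat} shows that $\Theta_k$ is invertible and $P_k\in\mathbb S^n_+$. So \eqref{eq:ric} determines $\Sigma_k$ as a sum of three matrices in $\mathbb S^n_+$. Induct backward from $\Sigma_N=0$, and finally apply the lemma to $G_0$ and $\Sigma_0$.
\end{proof}

\begin{rmk}\label{rmk:ric}
The equation of \citet{HMT} is \eqref{eq:ric} with $(\hat A_k,R_k,C_k)$ replaced by $(A_k,R_k+B_k^\top H_kB_k,0)$, for certain matrices $H_k\ge0$. The proof above uses only the signs of the weights, so it also gives their Theorem~3 on the solvability of that equation.
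\end{rmk}

\subsection{Optimal Control and Value Function}

Define $\varphi$ and $b$ by the backward recursion
\begin{equation}\label{eq:phi}
\begin{cases}
b_k=\hat Q_k\bar\varphi_k+\hat\eta_k,\\
\varphi_k=\hat A_k(\bar\varphi_k-P_kb_k)+C_k\tilde\varphi_k+\hat q_k,\quad k\in\T,\\
\varphi_N=\xi,
\end{cases}
\end{equation}
and then $x$ by the forward recursion
\begin{equation}\label{eq:x}
\begin{cases}
x_{k+1}=\Theta_k^{-1}(\hat A_k^\top x_k+b_k)+C_k^\top x_k\,\omega_k,\quad k\in\T,\\
x_0=(I+G_0\Sigma_0)^{-1}G_0\varphi_0.
\end{cases}
\end{equation}
These processes depend only on the data, and they belong to $L^2_{\mathbb F}$ by \eqref{eq:L2}. Finally, put
\[
c_k=|\bar\varphi_k|_{\hat Q_k}^2+2\ip{\hat\eta_k}{\bar\varphi_k}-|b_k|_{P_k}^2-|\rho_k|_{R_k^{-1}}^2.
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, Problem (DTBSLQ) has exactly one optimal control. The optimal state is $y_k^*=\varphi_k-\Sigma_kx_k$, and the optimal control is
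\begin{equation}\label{eq:u}
u_k^*=-R_k^{-1}\big(B_k^\top x_k+S_k\bar y_k^*+\rho_k\big),\qquad
\bar y_k^*=\bar\varphi_k-P_k(\hat A_k^\top x_k+b_k).
\end{equation}
The value function is
\begin{equation}\label{eq:V}
V(N,\xi)=\frac12\,\E\Big\{\ip{(I+G_0\Sigma_0)^{-1}G_0\varphi_0}{\varphi_0}+\sum_{k=0}^{N-1}c_k\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Set $y_k^*=\varphi_k-\Sigma_kx_k$, $v_k^*=-R_k^{-1}B_k^\top x_k$ and $h_k=\hat A_k^\top x_k$. In one-step formulas, an omitted time index is $k$. By \eqref{eq:noise} and \eqref{eq:x},
\begin{equation}\label{eq:xparts}
x_{k+1}=\bar x+\tilde x\,\omega_k,\qquad \Theta\bar x=h+b,\qquad \tilde x=C^\top x.
\end{equation}
Subtracting \eqref{eq:phi}, we see that $y$ solves \eqref{eq:state2} if and only if $e=y-\varphi$ solves
\begin{equation}\label{eq:e}
e_k=\hat A(\bar e+Pb)+Bv+C\tilde e,\qquad e_N=0.
\end{equation}

\medskip\noindent\textbf{(Admissibility)}
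For $e_k^*=-\Sigma_kx_k$, the relations \eqref{eq:xparts} give $\bar e^*=-\Sigma_{k+1}\bar x=-P(h+b)$ and $\tilde e^*=-\Sigma_{k+1}C^\top x$. Hence, by \eqref{eq:ric},
\begin{equation}\label{eq:adm}
\hat A(\bar e^*+Pb)+Bv^*+C\tilde e^*=-\big(\hat AP\hat A^\top+BR^{-1}B^\top+C\Sigma_{k+1}C^\top\big)x=e_k^*.
\end{equation}
Also $e_N^*=0$. So $y^*$ is the state for $v^*$, and by \eqref{eq:shift} the corresponding control is \eqref{eq:u}.

\medskip\noindent\textbf{(Completion of squares)}
Take any $u\in\U$, with its $y$, $v$ and $e$, and consider the integrable random variables
\[
\Lambda_k=2\ip{x_k}{e_k}+|x_k|_{\Sigma_k}^2,\qquad 0\le k\le N.
\]
With $D=2\ip{\tilde x}{\tilde e}+|\tilde x|_{\Sigma_{k+1}}^2$, we have
\begin{align*}
\ell_k&=c+|b|_P^2+2\ip{b}{\bar e}+|\bar e|_{\hat Q}^2+|v|_R^2,\\
\Lambda_k&=2\ip{h}{\bar e}+\big(|h+b|_P^2-|b|_P^2\big)+\big(|v-v^*|_R^2-|v|_R^2\big)+D,\\
\E_{k-1}[\Lambda_{k+1}]&=2\ip{\bar x}{\bar e}+|\bar x|_{\Sigma_{k+1}}^2+D.
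\end{align*}
The first line is \eqref{eq:cost2} with $\bar y=\bar\varphi+\bar e$. The second comes from inserting \eqref{eq:e} and \eqref{eq:ric} into $\Lambda_k$ and using $B^\top x=-Rv^*$. The third follows from \eqref{eq:xparts} and \eqref{eq:noise}. Since $h+b=\Theta\bar x$, the definition of $\Theta$ and \eqref{eq:mat} give
\[
h+b-\bar x=\hat Q\Sigma_{k+1}\bar x,\qquad
|h+b|_P^2-|\bar x|_{\Sigma_{k+1}}^2=|\Sigma_{k+1}\bar x|_{\hat Q}^2.
\]
Adding the first two lines and subtracting the third, we therefore obtain
\begin{equation}\label{eq:step}
\ell_k+\Lambda_k-\E_{k-1}[\Lambda_{k+1}]=c+|\bar e+\Sigma_{k+1}\bar x|_{\hat Q}^2+|v-v^*|_R^2.
\end{equation}
Here $\bar e+\Sigma_{k+1}\bar x=\bar y-\bar y^*$.

At the terminal time, $\Lambda_N=0$. The initial condition in \eqref{eq:x} says that $x_0=G_0y_0^*$, so
\[
\Lambda_0=\ip{x_0}{2y_0-y_0^*-\varphi_0}=|y_0|_{G_0}^2-|y_0-y_0^*|_{G_0}^2-\ip{x_0}{\varphi_0}.
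\]
Taking expectations in \eqref{eq:step} and summing over $k$ now yields
\begin{equation}\label{eq:sos}
\begin{aligned}
2\J(N,\xi;u)={}&\E\Big\{\ip{x_0}{\varphi_0}+\sum_{k=0}^{N-1}c_k\Big\}\\
&+\E\Big\{|y_0-y_0^*|_{G_0}^2+\sum_{k=0}^{N-1}\Big(|\bar y_k-\bar y_k^*|_{\hat Q_k}^2+|v_k-v_k^*|_{R_k}^2\Big)\Big\}.
\end{aligned}
\end{equation}
The first expectation does not depend on $u$, and it is twice the right side of \eqref{eq:V}. The second is nonnegative and vanishes for $u=u^*$. Since $R_k>0$, it vanishes only if $v=v^*$, that is, only if $u=u^*$.
\end{proof}

\begin{rmk}\label{rmk:idea}
When $C_k=0$, equation \eqref{eq:ric} is the covariance recursion of the filter of \citet{K}, run backward in time. Least squares filtering \citep{W} then suggests telescoping $|e_k|^2_{\Sigma_k^{-1}}$. This quantity need not exist, since $\Sigma_N=0$ and the other $\Sigma_k$ may be singular too. When it does exist,
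\[
-\Lambda_k=|e_k|^2_{\Sigma_k^{-1}}-|e_k-e_k^*|^2_{\Sigma_k^{-1}},
\]
so $-\Lambda_k$ is its tangent at $e_k^*$. The tangent contains no inverse, which is why the proof needs no approximation. Replacing a convex function by a tangent is the basic device of convex duality, which \citet{B} developed for stochastic control.
\end{rmk}

\subsection{Stochastic Hamiltonian System}

The maximum principle was not used above. We now deduce it, in the form of Theorem~2 of \citet{HMT}.

\begin{cor}\label{cor:mp}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $u\in\U$ have state $y$, and define
\begin{equation}\label{eq:adj}
p_{k+1}=A_k^\top p_k+Q_k\bar y_k+S_k^\top u_k+\eta_k+C_k^\top p_k\,\omega_k,\qquad p_0=G_0y_0.
\end{equation}
Then $u$ is optimal if and only if
\begin{equation}\label{eq:stat}
B_k^\top p_k+S_k\bar y_k+R_ku_k+\rho_k=0,\qquad k\in\T.
\end{equation}
In that case $p=x$.
\end{cor}

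\begin{proof}
For any $p\in L^2_{\mathbb F}$, the $k$th equations of \eqref{eq:adj} and \eqref{eq:stat} are together equivalent to
\begin{equation}\label{eq:ham}
v_k=-R_k^{-1}B_k^\top p_k,\qquad
p_{k+1}=\hat A_k^\top p_k+\hat Q_k\bar y_k+\hat\eta_k+C_k^\top p_k\,\omega_k.
\end{equation}
If $y_{k+1}=\varphi_{k+1}-\Sigma_{k+1}p_{k+1}$, then $\hat Q_k\bar y_k+\hat\eta_k=b_k-\hat Q_k\Sigma_{k+1}\bar p_k$. The second equation of \eqref{eq:ham} then holds exactly when $p$ satisfies the $k$th step of \eqref{eq:x}. Likewise, if $y_0=\varphi_0-\Sigma_0p_0$, then $p_0=G_0y_0$ is equivalent to $p_0=x_0$.

\medskip\noindent\textbf{(Necessity)}
By Theorem~\ref{thm:main} and these equivalences, $(y^*,u^*,x)$ solves \eqref{eq:adj} and \eqref{eq:stat}.

\medskip\noindent\textbf{(Sufficiency)}
Assume \eqref{eq:stat}. The relation $y_j=\varphi_j-\Sigma_jp_j$ holds for $j=N$. If it holds for $j=k+1$, then $p$ satisfies the $k$th step of \eqref{eq:x}. Equation \eqref{eq:e} and the computation \eqref{eq:adm}, with $p$ in place of $x$, then give it for $j=k$. So it holds for all $j$. It follows that $p=x$, $v=v^*$ and $u=u^*$.
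\end{proof}

\section{Numerical Examples}\label{sec:ex}

This section shows that the correction is necessary. In the first two examples,
\[
n=m=1,\qquad G_0=R_k=1,\qquad Q_k=S_k=q_k=\eta_k=\rho_k=0,
\]
so Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For such data, Theorem~4 of \citet{HMT} asserts that the value equals
\begin{equation}\label{eq:old}
V^\circ=\frac12\,\E\Big\{H_N\xi^2+\frac{\psi_0^2}{1+\sigma_0}\Big\}.
\end{equation}
Here $\sigma$ and $\psi$ denote their $\Sigma$ and $\varphi$, and
\[
\begin{aligned}
H_{k+1}&=A_k^2H_k+(A_kH_kB_k)^2, &\qquad H_0&=1,\\
\sigma_k&=A_k^2\sigma_{k+1}+B_k^2/(1+B_k^2H_k), & \sigma_N&=0,\\
\psi_k&=A_k\bar\psi_k+(C_k-B_k^2H_kA_k)\tilde\psi_k, & \psi_N&=\xi.
\end{aligned}
\]

\begin{exa}[The initial cost]
Let $N=1$, $(A_0,B_0,C_0)=(1,0,0)$ and $\xi=1$. Then $\J=\frac12(1+u_0^2)$, so $V=\frac12$. Formula \eqref{eq:V} agrees, with $\Sigma_0=0$ and $\varphi_0=1$. However, $H_1=1$, $\sigma_0=0$ and $\psi_0=1$, so $V^\circ=1$.

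The derivation of \eqref{eq:old} absorbs the initial cost into $H$, but it keeps the boundary condition $x_0=G_0y_0$. That cost is thus counted twice.
\end{exa}

\begin{exa}[The noise term]
Let $N=2$, $(A_0,B_0,C_0)=(0,0,1)$, $(A_1,B_1,C_1)=(1,1,0)$ and $\xi=\omega_0$. Put $t=\E[u_1\omega_0]$. Then $y_1=\omega_0+u_1$, $y_0=1+t$ and $\E[u_1^2]\ge t^2$. Hence
\[
2\J=(1+t)^2+u_0^2+\E[u_1^2]\ge(1+t)^2+t^2\ge\tfrac12.
\]
Equality holds for $u_0=0$ and $u_1=-\omega_0/2$, so $V=\frac14$. Theorem~\ref{thm:main} gives the same control and value, with $\Sigma_0=\Sigma_1=1$, $\varphi_0=1$, $x_0=\frac12$ and $x_1=\omega_0/2$. However, $H_1=H_2=0$, $\sigma_0=0$ and $\psi_0=1$, so $V^\circ=\frac12$.

Deleting either summand of \eqref{eq:old} would leave $\frac12$ or $0$, so this defect is different from the first. The decoupling step of \citet{HMT} replaces $\tilde y_k^*=\tilde\varphi_k-\Sigma_{k+1}\tilde x_k$ by $\tilde\varphi_k$. This loses the term $C_k\Sigma_{k+1}C_k^\top$ of \eqref{eq:ric}.
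\end{exa}

\begin{exa}[The four-period problem]
Section~5 of \citet{HMT} reports the value $27.4609$ for $N=4$, $\xi=(1,1,1)^\top$ and
\[
A_k=\begin{pmatrix}0.8&0.2&0.1\\0&0.9&0.3\\0&0.1&0.7\end{pmatrix},\quad
B_k=\begin{pmatrix}0.8&0.2\\0.5&0.6\\0.3&0.1\end{pmatrix},\quad
S_k=\begin{pmatrix}0.5&0&0\\0&0.5&0.2\end{pmatrix},
\]
\[
Q_k=\operatorname{diag}(5,3,4),\qquad R_k=\operatorname{diag}(10,5),\qquad G_0=\operatorname{diag}(2,1,1),
\]
\[
q_k=(0.1,0,0.1)^\top,\qquad \eta_k=(1,0,1)^\top,\qquad \rho_k=(0,1)^\top.
\]
Take $u_0=u_1=u_2=0$ and $u_3=(-1,-1)^\top$. The state is deterministic, so their matrix $C_k$ plays no role, and
\[
\begin{aligned}
y_3&=(0.2,\,0.1,\,0.5)^\top, &\qquad y_2&=(0.33,\,0.24,\,0.46)^\top,\\
y_1&=(0.458,\,0.354,\,0.446)^\top, & y_0&=(0.5818,\,0.4524,\,0.4476)^\top.
\end{aligned}
\]
Listing the initial cost first and then $\ell_0,\dots,\ell_3$, we find
\[
\J=\tfrac12\,(1.081994+4.028432+3.1437+2.63+26.6)<18.75.
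\]
So the reported value is not the minimum.
\end{exa}

\section{Conclusion}\label{sec:con}

For deterministic coefficient matrices and weights satisfying Assumption~\ref{ass:2}, the identity \eqref{eq:sos} solves the discrete-time BSLQ problem with cross terms and nonhomogeneous terms. It gives the unique optimal control \eqref{eq:u} and the value \eqref{eq:V}, which replaces the formula printed in Theorem~4 of \citet{HMT}. Beyond expanding squares, the proof needs only the matrix identity \eqref{eq:mat} and the two conditional moments \eqref{eq:noise}.

\end{document}
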